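# How Much Memory Does a Localized Controller Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** System level synthesis can confine each disturbance to a neighborhood of its source. Its state feedback implementation of a response of horizon $T$ uses $T-1$ controller states per plant state. We ask how much of this memory is necessary when the neighborhoods may be enlarged and communication within them is instantaneous. On bounded degree networks that are planar or of subexponential growth, none is needed. If the plant has a localized finite impulse response and an actuator near every node, then a sparse static gain localizes it exactly, with horizon $2T-1$ and a radius independent of the network size. On grids, under uniform norm bounds, static localizing gains of radius $r$ also come within a factor $1+O(1/r)$ of the centralized LQR cost. In contrast, we construct plants on bounded degree expanders for which every linear time invariant localizing controller, with a local realization and localized internal signals, needs $T-1-\varepsilon$ states per plant state. This holds even if infinite impulse responses and a logarithmic radius are allowed.

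*Preliminaries & Notation.* Boldface letters are transfer matrices, expanded as $\mathbf G=\sum_t z^{-t}G[t]$. Transposes are written $A^\top$, so that $A^T$ is always a power. We write $|x|$ for the Euclidean norm, $|x|_P=(x^\top Px)^{1/2}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The standard basis vectors are $e_i$, and $x^+$ is the value of a signal at the next time step.

## I. Introduction

In centralized control, a controller that measures the full state seldom needs to remember anything. Static gains suffice for stabilization, deadbeat control and the linear quadratic regulator (LQR).

However, the controllers used to localize disturbances in large networks are dynamic. The system level approach of Wang, Matni and Doyle [1], which builds on [2], designs a closed loop response that is finite in space and time. It then implements that response with finite impulse response (FIR) filters, whose size is proportional to the horizon. In [1, Sec. IV-E], the authors ask whether infinite impulse responses (IIR) would allow simpler implementations. Jensen and Bamieh [3] raise the general issue of trading state dimension against sparsity.

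Later work provides either exact localization or a static controller. Yu, Wang and Anderson [4] solve the localized $\mathcal H_2$ problem over IIR responses, using one dynamic sub-controller per disturbance. Shin et al. [5] show that a truncated LQR gain is nearly optimal on networks of subexponential growth, but such a gain does not in general confine disturbances. Zhou and Matias [6] obtain near optimality with exact confinement, using FIR filters. Du and Li [7] study sparse realizations of a given transfer matrix.

The closest algebraic results concern systems over commutative rings, which model spatially invariant plants and controllers. Reachable systems over a principal ideal domain admit static pole assignment [8]. This fails for polynomials in two variables [9], and is restored by dynamic feedback [10]. These results do not cover heterogeneous networks.

We ask whether localization itself requires memory, and show that the answer depends on the global shape of the network. Where the network can be cut into cells with small boundaries, memory is needed only near the cuts, and it can be stored in the plant states inside the cells. On expanders, almost all of the FIR memory can be indispensable.

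### A. Contributions

We consider plants that admit a localized FIR response of horizon $T$ and have an actuator near every node. We allow a larger localized region than that of the given response, and impose no communication delays. In this setting, we

- construct a static localizing gain with horizon $2T-1$ on bounded degree networks that are planar or of subexponential growth. On grids with evenly spread dedicated actuators, the radius grows by only a constant factor;
- deduce that on these networks, under the dual assumptions on sensing, an ordinary observer-based controller achieves localized output feedback;
- show that on grids, under uniform norm bounds, static localizing gains can be uniformly bounded and within a factor $1+O(1/r)$ of the centralized LQR cost;
- prove that over all bounded degree networks, the $T-1$ states per plant state used in [1] are optimal in the worst case among controllers with local realizations and localized internal signals, whether FIR or IIR.

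### B. Paper Structure

Section II defines the plants, controllers and networks. Section III constructs the static gains, and Section IV proves the lower bounds. Section V concludes. Two lemmas about graphs are proved in the Appendix.

## II. Preliminaries

### A. System Model

Let $\mathcal G$ be a finite connected graph with node set $\mathcal V$ and hop distance. The plant is

$$x[t+1]=Ax[t]+Bu[t]+\delta_x[t],\qquad x[t]\in\mathbb R^n. \tag{1}$$

Each node carries between $1$ and $s$ states, and any number of inputs. For $S\subseteq\mathcal V$, let $X_S$ and $U_S$ be the spaces of states and inputs supported on $S$, and let $S^{+r}$ be the set of nodes within distance $r$ of $S$. A matrix or transfer matrix *has radius $r$* if its entries vanish between nodes more than $r$ apart.

By [1, Thm. 1], the achievable responses from $\delta_x$ to $(x,u)$ are the stable, strictly proper solutions of $(zI-A)\mathbf R-B\mathbf M=I$. For an FIR response of horizon $T$, this equation reads

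$$R[1]=I,\qquad R[t+1]=AR[t]+BM[t]\quad(1\le t\le T),\qquad R[T+1]=0. \tag{2}$$

**Definition 1.** For integers $d,T\ge1$, the plant is *$(d,T)$-localizable* if $A$ and $B$ have radius $d$ and (2) has a solution of radius $d$.

**Assumption 1.** Every node is within distance $d$ of an input whose column of $B$ is nonzero.

For a localizable plant, this assumption is automatic when $A$ is invertible. Indeed, if it fails at the node carrying $e_j$, then $BM[t]e_j=0$ for all $t$, and (2) gives $A^Te_j=0$.

We call an input *dedicated* if its column is nonzero and supported on its own node.

### B. Localizing Controllers

Consider a linear time invariant (LTI) controller

$$\xi[t+1]=A_k\xi[t]+B_kx[t],\qquad u[t]=C_k\xi[t]+D_kx[t], \tag{3}$$

in which each coordinate of $\xi$ is assigned to a node. Its *order* is $q=\dim\xi$.

**Definition 2.** The controller is *$r$-localizing* if it is internally stabilizing, its four matrices have radius $r$, and the closed loop maps from $\delta_x$ to $x$, $u$ and $\xi$ have radius $r$.

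The responses need not be FIR. A static gain $u=Kx$ is $r$-localizing when $A+BK$ is stable and all the matrices $(A+BK)^t$ and $K(A+BK)^t$ have radius $r$.

The implementation in [1, Fig. 2] is

$$\hat\delta[t]=x[t]-\sum_{k=2}^TR[k]\hat\delta[t-k+1],\qquad u[t]=\sum_{k=1}^TM[k]\hat\delta[t-k+1]. \tag{4}$$

It stores $T-1$ past values of $\hat\delta$, and in closed loop $\hat\delta[t+1]=\delta_x[t]$. Every $(d,T)$-localizable plant therefore has a $2d$-localizing controller of order $(T-1)n$.

### C. Network Partitions

We divide $\mathcal V$ into *cells* $Q_\alpha$, and each cell into a *core* $C_\alpha$ and a *rim* $D_\alpha$.

**Definition 3.** A family of graphs of bounded degree is *partitionable* if for every $w\ge1$ and $\eta>0$ there is an $L$ such that each graph in the family has a partition in which

- every cell has diameter at most $L$ in $\mathcal G$;
- distinct cores are more than $w$ apart;
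- $|D_\alpha|\le\eta|C_\alpha|$ for every $\alpha$.

This is a form of uniform local amenability [11]. Let $\gamma(r)$ be the largest number of nodes in a ball of radius $r$ in the family. The family has *subexponential growth* if $\gamma(r)^{1/r}\to1$.

**Lemma 1.** Families of subexponential growth, and families of planar graphs of bounded degree, are partitionable.

A *$p$-dimensional grid* is a product of $p$ paths. Given an integer $\lambda$, cut each path having at least $2\lambda$ nodes into intervals of $\lambda$ to $2\lambda-1$ nodes. This partitions the grid into *$\lambda$-boxes* of diameter at most $2p\lambda$.

The *collar* $\operatorname{col}_w(Q)$ consists of the nodes within distance $w$ of both $Q$ and its complement. For a box, it lies between the boxes obtained by lengthening and shortening each cut side by $w$ at both ends. Hence, for a constant $c_p$,

$$|\operatorname{col}_w(Q)|\le c_p\frac{w}{\lambda}|Q|\qquad(\lambda\ge2w). \tag{5}$$

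## III. Localization without Memory

We begin with deadbeat state feedback, and then turn to output feedback and to performance.

### A. State Feedback

**Theorem 1.** For a $(d,T)$-localizable plant satisfying Assumption 1, the following hold.

(a) If $\mathcal G$ belongs to a partitionable family, there is an $r$-localizing static gain $K$ with $(A+BK)^{2T-1}=0$. The radius $r$ depends only on the family, $s$ and $d$.

(b) If $\mathcal G$ is a $p$-dimensional grid and every node is within distance $a\le d$ of a dedicated input, one can take $r=cd$, where $c$ depends only on $p$, $s$ and $a$.

We prove the theorem through two lemmas.

*Local subsystems.* The responses to disturbances in a set $S$ span the space

$$V(S)=\sum_{t=1}^TR[t]X_S,\qquad X_S\subseteq V(S)\subseteq X_{S^{+d}}.$$

The first lemma controls this space statically, and shows that any part of it can be overwritten without harm.

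**Lemma 2.** There is a linear map $F:V(S)\to U_{S^{+d}}$ such that $N=A+BF$ maps $V(S)$ into itself and $N^T=0$. Moreover, every subspace of $V(S)$ is the range of a projection $\Theta$ of $V(S)$ with $((I-\Theta)N)^T=0$.

*Proof.* Let $V_k=\sum_{t>T-k}R[t]X_S$, so that $0=V_0\subseteq\dots\subseteq V_T=V(S)$. Let $v=\sum_{t>T-k}R[t]x_t$ with $x_t\in X_S$. By (2), the input $u=\sum_{t>T-k}M[t]x_t\in U_{S^{+d}}$ gives $Av+Bu\in V_{k-1}$. Defining $F$ in this way on a basis adapted to the chain yields $NV_k\subseteq V_{k-1}$.

Given a subspace $Y$, build another basis inductively. Extend a basis of $V_{k-1}$ by vectors of $Y\cap V_k$ to a basis of $V_{k-1}+(Y\cap V_k)$, and then by further vectors to a basis of $V_k$. The vectors of the first kind form a basis of $Y$. The coordinate projection $\Theta$ onto them preserves every $V_k$, so $(I-\Theta)NV_k\subseteq V_{k-1}$. ∎

*Storing the memory in the plant.* The spaces generated by the cores are independent and can be controlled separately. Those generated by the rims overlap. Following the extension method of Morse and Wonham [12], we make them independent by keeping a copy of each. The additional step is to write these copies into the cores, using the plant as a channel in the spirit of [13].

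**Lemma 3.** Consider a $(d,T)$-localizable plant and a partition with cells of diameter at most $L$ and cores more than $6d$ apart. Suppose that

$$\dim\big(BU_{C_\alpha^{+d}}\big)\ge\dim X_{D_\alpha^{+d}}\quad\text{for every }\alpha. \tag{6}$$

Then there is a $7(L+6d)$-localizing static gain with $(A+BK)^{2T-1}=0$.

*Proof.* The spaces $V_\alpha=V(C_\alpha^{+2d})$ have disjoint supports. Let $V$ be their sum and $\Pi$ the orthogonal projection onto $V$. Lemma 2, applied in each cell, gives maps $F$ and $N=A+BF$ on $V$ with $N^T=0$.

Let $W$ be the external direct sum of the spaces $W_\alpha=V(D_\alpha)$, and let $\Sigma:W\to\mathbb R^n$ add the components. Lemma 2 gives a map $F'$ and a block diagonal $N'$ with

$$A\Sigma+BF'=\Sigma N',\qquad (N')^T=0. \tag{7}$$

The vector $(I-\Pi)x$ vanishes on the cores, because $X_{C_\alpha}\subseteq V$. Let $\Gamma x\in W$ list its restrictions to the rims. Then $\Sigma\Gamma=I-\Pi$ and $\Gamma V=0$.

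By (6), there is a map $G_\alpha:W_\alpha\to U_{C_\alpha^{+d}}$ with $BG_\alpha$ injective. The range of $BG_\alpha$ lies in $X_{C_\alpha^{+2d}}\subseteq V_\alpha$. Write the projection onto this range given by Lemma 2 as $BG_\alpha H_\alpha$, where $H_\alpha:V_\alpha\to W_\alpha$. Assemble these maps into $G$ and $H$, with $H=0$ on $V^\perp$. Then

$$HBG=I,\qquad \hat N^T=0,\qquad\text{where }\hat N=(I-BGH)N\text{ on }V.$$

Define two linear functions of the current state,

$$\zeta=Hx+\Gamma(I-\Sigma H)x\in W,\qquad y=\Pi(I-\Sigma H)x\in V.$$

They satisfy $x=\Sigma\zeta+y$. The static control law is

$$u=F'\zeta+Fy+Gv,\qquad v=N'\zeta-H(\Sigma N'\zeta+Ny). \tag{8}$$

Consider the free closed loop response from an arbitrary initial state. By (7),

$$x^+=\Sigma N'\zeta+Ny+BGv.$$

The choice of $v$ gives $Hx^+=N'\zeta$. Hence $(I-\Sigma H)x^+=Ny+BGv$, which lies in $V$. It follows that

$$\zeta^+=N'\zeta,\qquad y^+=\hat Ny+BG(I-H\Sigma)N'\zeta.$$

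Thus $\zeta[t]=(N')^t\zeta[0]$ and

$$y[t]=\hat N^ty[0]+\sum_{k=1}^t\hat N^{t-k}BG(I-H\Sigma)(N')^k\zeta[0]. \tag{9}$$

A term of the sum vanishes unless $k\le T-1$ and $t-k\le T-1$. Therefore $x[2T-1]=0$.

It remains to bound the radius. Put $\ell=L+6d$ and assign $W_\alpha$ to one node of $Q_\alpha$, so that $N'$ has radius $0$. Each of

$$\Pi,\quad H,\quad\Sigma,\quad\Sigma H,\quad G,\quad F',\quad\hat N^k\Pi,\quad\hat N^kBG,\quad(F-GHN)\Pi$$

is a sum of maps acting within single sets $Q_\alpha^{+3d}$, and so has radius $\ell$. The map $\Gamma$ has radius $2\ell$. As functions of $x[0]$, the signals $\zeta[t]$ and $y[0]$ therefore have radii $3\ell$ and $2\ell$. By (9), $y[t]$ and $x[t]$ have radius $6\ell$. By (8), $u[t]$ has radius $7\ell$. ∎

*Proof of Theorem 1.* For (a), take a partition with $w=6d$ and $\eta=1/(s\gamma(d)\gamma(4d))$. A maximal subset of $C_\alpha$ with pairwise distances greater than $4d$ has at least $|C_\alpha|/\gamma(4d)$ nodes. For each of these nodes, Assumption 1 provides an input in $C_\alpha^{+d}$ whose nonzero column is supported within distance $2d$ of the node. These columns have disjoint supports, so

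$$\dim\big(BU_{C_\alpha^{+d}}\big)\ge\frac{|C_\alpha|}{\gamma(4d)}\ge s\gamma(d)|D_\alpha|\ge\dim X_{D_\alpha^{+d}}.$$

Lemma 3 now applies.

For (b), use $\lambda$-boxes with rims $D_\alpha=Q_\alpha\cap\operatorname{col}_{3d}(Q_\alpha)$. The cores are more than $6d$ apart. The left side of (6) is at least $|C_\alpha|/(2a+1)^p$, and the right side is at most $s|\operatorname{col}_{4d}(Q_\alpha)|$. By (5), condition (6) holds once $\lambda/d$ exceeds a constant depending on $p$, $s$ and $a$. ∎

**Remark 1.** The initial state in the proof is arbitrary, so disturbances that corrupt the stored copies are localized as well. Theorem 1 does not bound $\|K\|$. Section III-C provides such a bound on grids, for stable rather than deadbeat responses.

### B. Output Feedback

Suppose now that only $y=Cx+\delta_y$ is measured, where each output is assigned to a node. The output feedback parameterization [1, Thm. 2] includes the equations

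$$(zI-A)\mathbf R-B\mathbf M=I,\qquad \mathbf R(zI-A)-\mathbf NC=I.$$

If $A$, $B$, $C$ and an FIR solution of horizon $T$ all have radius $d$, then both $(A,B)$ and $(A^\top,C^\top)$ are $(d,T)$-localizable.

**Corollary 1.** Let $\mathcal G$ belong to a partitionable family. Suppose that $(A,B)$ and $(A^\top,C^\top)$ are $(d,T)$-localizable and satisfy Assumption 1. With $r$ as in Theorem 1(a), there are gains $K$ and $K_o$ of radius $r$ such that the controller of order $n$

$$\hat x^+=A\hat x+Bu+K_o(C\hat x-y),\qquad u=K\hat x$$

is internally stabilizing. Its response from $(\delta_x,\delta_y)$ to $(x,u)$ has radius $3r$ and horizon $4T-2$.

*Proof.* Apply Theorem 1 to the two pairs to obtain $K$ and $K_o^\top$. The error $e=x-\hat x$ satisfies

$$e^+=(A+K_oC)e+\delta_x+K_o\delta_y,\qquad x^+=(A+BK)x-BKe+\delta_x.$$

This is a cascade of two nilpotent systems, each with responses of radius $r$ and horizon $2T-1$. The connecting matrix $BK=(A+BK)-A$ has radius $r$, and $u=K(x-e)$. ∎

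### C. Closed Loop Performance

The LQR cost of a response is $J=\sum_t(\|R[t]\|_F^2+\|M[t]\|_F^2)$. Let $J^\star$ be its minimum over all stabilizing controllers, with no structural constraint. Since $R[1]=I$, we have $J^\star\ge n$.

**Theorem 2.** Consider a $(d,T)$-localizable plant on a $p$-dimensional grid. Suppose that $A$, $B$ and the matrices $R[t]$, $M[t]$ of its localized response have norm at most $\beta$. Suppose also that every node is within distance $d$ of an input whose column has norm at least $1/\beta$. Then for every $r\ge r_0$ there is an $r$-localizing static gain with

$$\|K\|\le c,\qquad\|(A+BK)^t\|\le c\,\theta^t,\qquad J(K)\le\Big(1+\frac cr\Big)J^\star.$$

The constants $r_0$, $c$ and $\theta<1$ depend only on $p,s,d,T,\beta$.

*Proof.* Below, $c$ denotes constants with this dependence. Partition the grid into $\lambda$-boxes $Q_\alpha$, and put $O_\alpha=\operatorname{col}_d(Q_\alpha)$.

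*Cell problems.* In each box, consider the auxiliary system

$$y^+=Ay+Bu-\omega,\qquad y,y^+\in X_{Q_\alpha},\quad u\in U_{Q_\alpha},\quad\omega\in X_{O_\alpha},$$

with stage cost $|y|^2+|u|^2+|\omega|^2$. The part of $\omega$ outside the box is determined by $(y,u)$, and the part inside is a free input. This is an LQR problem with positive definite stage cost.

Any undisturbed trajectory $(x,u)$ of (1), restricted to $Q_\alpha$, is feasible for this problem. Its mismatch $\omega$ is supported on $O_\alpha$ and satisfies $|\omega|\le2\beta(|x|+|u|)$. Restricting the trajectories (2) shows that the optimal cost matrix satisfies $I\preceq P_\alpha\preceq cI$.

Collect the optimal laws of all the boxes as $u=Fy$, $\omega=Zy$ and $y^+=Ny$, and let $P=\operatorname{diag}(P_\alpha)$. The Bellman identity

$$|y|_P^2=|y|^2+|Fy|^2+|Zy|^2+|Ny|_P^2$$

gives $\|F\|,\|Z\|\le c$ and $|Ny|_P\le\theta_0|y|_P$ for a constant $\theta_0<1$. The same argument, with $\theta_0$ increased if necessary, bounds the centralized optimal response at time $t$ by $c\theta_0^t$ in norm.

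Now restrict the centralized optimal trajectories that start at the basis vectors of each box. Their state and input costs total at most $J^\star$. In box $\alpha$, the map from the initial state to $\omega[t]$ has rank at most $s|O_\alpha|$ and norm at most $c\theta_0^t$. Summing its squared Frobenius norm and using (5) gives

$$\operatorname{tr}P\le J^\star+cn/\lambda. \tag{10}$$

*Storage.* Let $W_\alpha$ be the space of lists $\zeta=(\zeta_1,\dots,\zeta_T)$ with $\zeta_t\in X_{O_\alpha}$. Define

$$\Sigma\zeta=\sum_tR[t]\zeta_t,\quad F'\zeta=\sum_tM[t]\zeta_t,\quad N'\zeta=(0,\zeta_1,\dots,\zeta_{T-1}),\quad\iota\omega=(\omega,0,\dots,0),$$

and extend these maps to $W=\bigoplus_\alpha W_\alpha$. Then (7) holds, and $A+BF=N+\Sigma\iota Z$. Each node lies in at most $\gamma(d)$ collars, so $\|\Sigma\|,\|F'\|\le c$. The range of $\Sigma$ lies in $\bigoplus_\alpha Y_\alpha$, where $Y_\alpha$ is the state space of $Q_\alpha\cap\operatorname{col}_{2d}(Q_\alpha)$.

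As in Theorem 1, each box contains at least $|Q_\alpha\setminus\operatorname{col}_{2d}(Q_\alpha)|/\gamma(4d)$ inputs whose columns have disjoint supports inside the box and norms at least $1/\beta$. By (5), this number exceeds $\dim Y_\alpha+\dim W_\alpha$ once $\lambda$ exceeds a constant. The span of these columns then contains a subspace of dimension $\dim W_\alpha$ that is $P_\alpha$-orthogonal to $Y_\alpha$.

Using only these inputs, choose $G_\alpha$ so that $BG_\alpha$ maps $W_\alpha$ onto this subspace with $|BG_\alpha\zeta|_P=\kappa|\zeta|$. The constant $\kappa>0$ is fixed below. Let $BG_\alpha H_\alpha$ be the $P_\alpha$-orthogonal projection onto the subspace. The assembled maps satisfy

$$HBG=I,\qquad H\Sigma=0,\qquad\|G\|\le\beta\kappa,\qquad\|H\|\le c/\kappa.$$

*The gain.* Set $\zeta=Hx$, $y=x-\Sigma\zeta$ and $\zeta'=N'\zeta+\iota Zy$, and apply

$$u=Kx=Fy+F'\zeta+G(\zeta'-HNy).$$

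With $\hat N=(I-BGH)N$, this gives $x^+=\hat Ny+BG\zeta'+\Sigma\zeta'$. Since $H\hat N=0$, we obtain

$$\zeta^+=N'\zeta+\iota Zy,\qquad y^+=\hat Ny+BG\zeta^+. \tag{11}$$

These equations are decoupled across boxes. An initial state in $Q_\alpha$ excites only the boxes that meet $Q_\alpha^{+2d}$, and $x$ and $u$ stay within distance $2d$ of those boxes. The response thus has radius $4p\lambda+4d$. We take $\lambda=\lfloor(r-4d)/(4p)\rfloor$.

For stability, put $|\zeta|_*=\sum_t2^{T-t}|\zeta_t|$, where $\zeta_t$ now collects all boxes. By (11),

$$|\zeta^+|_*\le\tfrac12|\zeta|_*+c_1|y|_P,\qquad|y^+|_P\le\theta_0|y|_P+\kappa|\zeta^+|_*,$$

with $c_1$ independent of $\kappa$. Choose $\kappa=(1-\theta_0)/(6c_1)$. Then $|y|_P+2\kappa|\zeta|_*$ contracts at each step by the factor $\theta=\max\{(1+\theta_0)/2,\,3/4\}$. This proves the first two bounds.

*Cost.* Let $k=\dim W\le cn/\lambda$. The matrix $K-F$ is the sum of two maps that factor through $W$, so it has rank at most $2k$. Hence $A+BK-N$ has rank at most $3k$. By telescoping, the matrices

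$$\Phi_t=\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^t,\qquad\Psi_t=\begin{bmatrix}I\\F\end{bmatrix}N^t$$

differ by rank at most $3k(t+1)$. Both have norm at most $c\theta^t$, so

$$\|\Phi_t\|_F^2-\|\Psi_t\|_F^2=\operatorname{tr}\big[(\Phi_t-\Psi_t)^\top(\Phi_t+\Psi_t)\big]\le ck(t+1)\theta^{2t}.$$

Sum over $t\ge0$. Since $\sum_t\|\Psi_t\|_F^2\le\operatorname{tr}P$, inequality (10) gives $J(K)\le J^\star+cn/\lambda\le(1+c/r)J^\star$. ∎

**Remark 2.** The cost gaps in [5] and [6] decay exponentially. Theorem 2 has a slower rate, but its controller is both static and exactly localizing.

## IV. Lower Bounds on Memory

Both lower bounds use plants in which $B$ is the $T$th power of $A$:

$$x^+=Ax+A^Tu+\delta_x. \tag{12}$$

If $A$ has radius $1$, this plant is $(T,T)$-localizable. Take $R[t]=A^{t-1}$ for $t\le T$, $M[T]=-I$, and $M[t]=0$ otherwise. For a controller (3), write

$$A_{cl}=\begin{bmatrix}A+A^TD_k&A^TC_k\\B_k&A_k\end{bmatrix},\qquad E=\begin{bmatrix}I\\0\end{bmatrix},$$

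and let $f$ be the characteristic polynomial of $A_{cl}$. If the controller is $r$-localizing, then $A_{cl}$ has radius $r+T$, and $A_{cl}^tE$ has radius $r$ for every $t$.

### A. Spatially Invariant Controllers

The gains of Section III treat cores and rims differently. The following example shows that this loss of symmetry can be unavoidable.

**Example 1.** On a ring of $n>4r+2T$ nodes with one state each, let $A=(2I+\chi)/4$, where $\chi$ is the cyclic shift. We claim that a shift invariant $r$-localizing realization with $k$ states per node has $k\ge T-1$.

Represent $A_{cl}$ as a $(k+1)\times(k+1)$ matrix of Laurent polynomials in $\chi$. The products $A_{cl}(A_{cl}^tE)$ never wrap around the ring. The Cayley–Hamilton identity therefore gives $f(A_{cl}(\chi))e_1=0$ with $\chi$ an indeterminate.

The minimal polynomial $f_0$ of the vector $e_1$ over $\mathbb C(\chi)$ divides $f$. It thus has constant coefficients, and its degree is at most $k+1$. The first entry of $A_{cl}(\chi)^te_1$ equals $A(\chi)^t$ modulo $A(\chi)^T$. Hence $f_0(A(\chi))$ vanishes to order at least $T$ at $\chi=-2$, which gives $k+1\ge T$.

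By Theorem 1, the same plant has a static localizing gain whose radius is independent of $n$.

### B. Expander Networks

On expanders, the obstruction of Example 1 persists without any symmetry requirement.

**Theorem 3.** For every $T\ge2$ and $\varepsilon>0$, there are a degree $\Delta$ and arbitrarily large $\Delta$-regular graphs, each carrying a plant with one state and one input per node, such that the following hold.

(a) The plant is $(T,T)$-localizable, $A$ is stable, and $A$ and $B$ are invertible.

(b) Every $r$-localizing controller with $r\le\frac17\log_\Delta n$ has order

$$q\ge(T-1-\varepsilon)n.$$

The proof replaces the single shift of Example 1 by one noncommuting variable per edge. We begin with the graphs. Recall that the girth is the length of a shortest cycle.

**Lemma 4.** For every $\sigma\in(0,1)$, there are a degree $\Delta$ and arbitrarily large connected $\Delta$-regular graphs on $n$ nodes, of girth at least $\frac23\log_\Delta n$, whose edges can be oriented so that

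(i) every node has at least two outgoing edges;

(ii) for any node sets $S,S'$ of size at least $\sigma n$, some edge leads from $S$ to $S'$.

We may assume $\varepsilon<1$. Fix such a graph with $\sigma=\varepsilon/(2T(T+1))$, and use the plant (12) with

$$A=\tfrac12I+\mu\sum_{j\to i}e_ie_j^\top,\qquad\mu=\frac1{4\Delta}.$$

Since $\|A-\frac12I\|\le\frac14$, part (a) holds. Fix a controller as in (b). For large $n$, the number $2r+T$ is less than half the girth.

*Lifting the closed loop.* Let $\Lambda$ be the complex group algebra of the free group with one generator $g_{ij}$ for each edge $j\to i$. Its elements are finite linear combinations of reduced words. Write $\bar a$ for the sum of the coefficients of $a\in\Lambda$. We use two classical facts.

- Every submodule of a free right $\Lambda$-module is free (Cohn [14], Lewin [15]).
- Every $a\in\Lambda$ has a unique expansion
$$a=\bar a+\sum_{j\to i}(\partial_{ij}a)(g_{ij}-1),\qquad\partial_{ij}a\in\Lambda. \tag{13}$$
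If $a$ is a reduced word, then $\partial_{ij}a$ is a signed sum of prefixes of $a$ (Fox [16]).

Label a walk by the product of its edge generators, with the first step on the right and with inverses for edges traversed backwards. For a matrix $Y$ whose radius is less than half the girth, define $\tilde Y$ by multiplying each entry by the label of the unique shortest path from its column node to its row node.

This lift is linear. It also satisfies $\widetilde{YY'}=\tilde Y\tilde Y'$ when the two radii sum to less than half the girth. Indeed, removing the backtracks from a walk that short leaves the shortest path.

By induction, $\tilde A_{cl}^tE$ is the lift of $A_{cl}^tE$ for every $t$. Consequently

$$f(\tilde A_{cl})E=0,\qquad E^\top\tilde A_{cl}=\tilde AE^\top+\tilde A^T\begin{bmatrix}\tilde D_k&\tilde C_k\end{bmatrix}. \tag{14}$$

We regard column vectors over $\Lambda$ as right modules, and put $\mathcal K=\ker f(\tilde A_{cl})\subseteq\Lambda^{n+q}$.

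**Lemma 5.** The module $\mathcal K$ has a basis $b_1,\dots,b_h$ with $h\le n+q$ and

$$\tilde A_{cl}b_l\in\mathbb Cb_l+\sum_{m<l}b_m\Lambda.$$

*Proof.* Factor $f=\prod_l(z-\lambda_l)$, and let $\mathcal K_l=\ker\prod_{m\le l}(\tilde A_{cl}-\lambda_mI)$. Each quotient $\mathcal K_l/\mathcal K_{l-1}$ embeds in $\Lambda^{n+q}$ through the preceding product, and is therefore free. The same holds for $\Lambda^{n+q}/\mathcal K$.

Lifting bases of these quotients gives a basis of $\Lambda^{n+q}$. It has $n+q$ elements, as is seen by setting all generators equal to $1$. Its elements in $\mathcal K$, taken in order, have the required property because $(\tilde A_{cl}-\lambda_lI)\mathcal K_l\subseteq\mathcal K_{l-1}$. ∎

*The part of the state that inputs cannot change.* Define

$$\mathcal M=\Lambda^n/\tilde A^T\Lambda^n,$$

and let $z$ act on $\mathcal M$ as left multiplication by $\tilde A$, so that $z^T=0$. By (14), the $\Lambda$-linear map $\pi:\mathcal K\to\mathcal M$ induced by $E^\top$ is onto and satisfies $\pi\tilde A_{cl}=z\pi$.

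Let $\mathcal W\subseteq\mathcal M$ be the complex span of the elements $z^te_i$ with $0\le t<T$. Property (b) below, and the use of a finite-dimensional subspace such as $\mathcal W$, come from the theory of link modules [17], [18].

**Lemma 6.** The following hold.

(a) The $Tn$ elements $z^te_i$ are linearly independent. Thus each $v\in\mathcal W$ is uniquely of the form $\sum_jv_j(z)e_j$, with $v_j\in\mathbb C[z]/(z^T)$.

(b) If $\sum_{j\to i}m_{ij}(g_{ij}-1)=0$ with $m_{ij}\in\mathcal M$, then every $m_{ij}$ is zero.

(c) Let $A$ act on $\mathcal W$ through the coordinates $v_j(z)$. Then $z-A$ is invertible on $\mathcal W$, and

$$(z-A)v=\mu\sum_{j\to i}\big(v_j(z)e_i\big)(g_{ij}-1).$$

*Proof.* For (a), we first show that $\tilde Ay\in\mathbb C^n$ implies $y=0$. We have

$$(\tilde Ay)_i=\tfrac12y_i+\mu\sum_{j:\,j\to i}g_{ij}y_j.$$

If $y\ne0$, take a longest word $g$ occurring in $y$, say in $y_j$. By Lemma 4(i), there is an edge $j\to i$ for which $g_{ij}g$ is reduced. This word occurs in $g_{ij}y_j$. It occurs in no other term of $(\tilde Ay)_i$, since that would require a word longer than $g$ in $y$. So $\tilde Ay$ is not constant.

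Now suppose that $\sum_{t<T}\tilde A^ta_t=\tilde A^Tb$ with $a_t\in\mathbb C^n$. The claim, applied to $y=\tilde A^{T-1}b-\sum_{1\le t<T}\tilde A^{t-1}a_t$, gives $y=0$ and $a_0=0$. Repeating the argument gives $a_t=0$ for all $t$.

For (b), choose representatives with $\sum a_{ij}(g_{ij}-1)=\tilde A^Tb$. Setting all generators to $1$ gives $A^T\bar b=0$, so $\bar b=0$. Expanding $b$ by (13) and using uniqueness gives $a_{ij}=\tilde A^T\partial_{ij}b$, which is zero in $\mathcal M$.

For (c), the map $A$ is invertible and commutes with the nilpotent map $z$. The formula follows by multiplying the identity $\tilde Ae_j=Ae_j+\mu\sum_{i:\,j\to i}e_i(g_{ij}-1)$ on the left by powers of $\tilde A$. ∎

The next lemma turns a controller of small order into a constraint on a finite chain of subspaces.

**Lemma 7.** There are $z$-invariant subspaces $0=\mathcal W_0\subset\dots\subset\mathcal W_{Tn}=\mathcal W$, with $\dim\mathcal W_k=k$, having the following property. For all but at most $n+q$ indices $k\ge1$, some $v\in\mathcal W$ satisfies

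$$(z-A)v\in\mathcal W_k\setminus\mathcal W_{k-1},\qquad v_j(z)e_i\in\mathcal W_k\ \text{ for every edge }j\to i. \tag{15}$$

*Proof.* The elements $b_lg$, with $g$ a reduced word, form a complex basis of $\mathcal K$. Well-order them by $l$ and then by the length of $g$, breaking ties arbitrarily. Let $\mathcal Y_\tau$ be the span of the elements up to and including $\tau$.

For $y=\sum_lb_la_l$, define $\bar y=(\bar a_l)\in\mathbb C^h$ and $\partial_{ij}y=\sum_lb_l\,\partial_{ij}a_l$. Each $\mathcal Y_\tau$ is invariant under $\tilde A_{cl}$ by Lemma 5, and under every $\partial_{ij}$ by the prefix property.

The spaces $\pi(\mathcal Y_\tau)\cap\mathcal W$ are therefore $z$-invariant, and they increase to $\mathcal W$. Their dimension rises by at most one at each $\tau$, because the earlier basis elements span a hyperplane of $\mathcal Y_\tau$. Let $\mathcal W_k$ be the space of dimension $k$, first reached at $\tau_k$. Choose $y_k\in\mathcal Y_{\tau_k}$ with $\pi y_k\in\mathcal W_k\setminus\mathcal W_{k-1}$.

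For all but at most $h\le n+q$ indices, $\bar y_k$ is a linear combination of $\bar y_1,\dots,\bar y_{k-1}$. For such an index, subtract the same combination from $y_k$. This gives $y\in\mathcal Y_{\tau_k}$ with $\bar y=0$ and $\pi y\in\mathcal W_k\setminus\mathcal W_{k-1}$. Write $\pi y=(z-A)v$ with $v\in\mathcal W$. By (13),

$$(z-A)v=\sum_{j\to i}\pi(\partial_{ij}y)(g_{ij}-1).$$

Parts (b) and (c) of Lemma 6 now give $\mu v_j(z)e_i=\pi(\partial_{ij}y)$. This element lies in both $\mathcal W$ and $\pi(\mathcal Y_{\tau_k})$, and hence in $\mathcal W_k$. ∎

*Proof of Theorem 3(b).* We show that expansion allows few indices to satisfy (15). For $0\le t\le T$, put

$$S_k^t=\{i:\ z^te_i\in\mathcal W_k\}.$$

These sets increase with $t$ and with $k$, and $S_k^T=\mathcal V$. Define the *level* of $k$ as the least $t$ with $|S_k^t|>(1-\sigma)n$. The level is nonincreasing in $k$, so the indices of a given level $t$ form an interval $[k_0,k_1]$.

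If $t\ge1$, let $\mathcal J$ be the set of nodes all of whose outgoing edges end in $S_{k_1}^{t-1}$. The complement of $S_{k_1}^{t-1}$ has at least $\sigma n$ nodes, so $|\mathcal J|<\sigma n$ by Lemma 4(ii). If $t=0$, let $\mathcal J$ be empty.

Suppose that $k\in[k_0,k_1]$ and $v$ satisfy (15). If $v_j$ is not divisible by $z^t$, then $z^{t-1}$ is a multiple of $v_j$ in $\mathbb C[z]/(z^T)$. By (15) and $z$-invariance, $z^{t-1}e_i\in\mathcal W_{k_1}$ for every edge $j\to i$. Hence $j\in\mathcal J$. It follows that

$$(z-A)v\in z^t\mathcal W+(z-A)\operatorname{span}\{z^le_j:\ l<t,\ j\in\mathcal J\}.$$

The second summand has dimension at most $t\sigma n$. The first has dimension at most $(T-t)\sigma n$ modulo $\mathcal W_{k_0}$, because $|S_{k_0}^t|>(1-\sigma)n$.

The vectors $(z-A)v$ belonging to distinct indices $k>k_0$ are linearly independent modulo $\mathcal W_{k_0}$. So at most $T\sigma n+1$ indices of level $t$ satisfy (15). There are at most $T+1$ levels, and Lemma 7 gives

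$$Tn-(n+q)\le(T+1)(T\sigma n+1)=\tfrac12\varepsilon n+T+1.$$

For large $n$ the right side is at most $\varepsilon n$. ∎

*Summary.* The implementation (4) has order $(T-1)n$, and Theorem 3 shows that the coefficient $T-1$ cannot be lowered over the class of bounded degree networks. The graphs in the theorem look like trees out to a logarithmic distance, while Theorem 1 gives static gains on all finite trees of bounded degree.

## V. Conclusion

We studied how much memory is needed to localize a plant that has a localized FIR response and an actuator near every node. On partitionable networks, a static gain suffices after a bounded enlargement of the localized regions. On grids with uniformly bounded data, static localizing gains also approach the centralized LQR cost. On suitable expanders, no LTI controller that is localizing in the sense of Definition 2 saves more than an arbitrarily small fraction of the FIR memory. We have not treated communication delays, and we do not know whether the rate $1/r$ in Theorem 2 is optimal.

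## Appendix: Partitions and Expanders

*Proof of Lemma 1.* It suffices to find, in every nonempty $S\subseteq\mathcal V$, a nonempty subset $C$ of uniformly bounded diameter with

$$|C^{+w}\cap S|\le(1+\eta)|C|. \tag{16}$$

Starting from $S=\mathcal V$, we then remove the cell $C^{+w}\cap S$, with core $C$, and repeat. All later cores are more than $w$ away from $C$.

For subexponential growth we use the standard ball growing argument. Fix $v\in S$ and let $C_k=S\cap\{v\}^{+kw}$, so that $C_k^{+w}\cap S\subseteq C_{k+1}$. If (16) fails for $C_0,\dots,C_{k-1}$, then $\gamma(kw)>(1+\eta)^k$. This is false for some $k$ depending only on $\gamma$, $w$ and $\eta$.

For planar graphs we use the following theorem of Lipton and Tarjan [19]. For every $\rho>0$ there is a $k$ such that deleting at most a fraction $\rho$ of the nodes of any planar graph leaves components of at most $k$ nodes.

Apply it to the subgraph induced by $S^{+w}$, with $\rho\gamma(w)^2=\eta/(1+\eta)$, and let $Z$ be the deleted set. The set $S'=S\setminus Z^{+w}$ has at least $|S|/(1+\eta)$ nodes. Split $S'$ into its nonempty intersections $C$ with the components. Each $C^{+w}$ stays within its component, so

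$$\sum_C|C^{+w}\cap S|\le|S|\le(1+\eta)\sum_C|C|.$$

Some $C$ therefore satisfies (16), and its diameter is at most $k$. ∎

*Proof of Lemma 4.* Let $\Delta-1$ be a prime congruent to $1$ modulo $4$. Lubotzky, Phillips and Sarnak [20] construct arbitrarily large connected $\Delta$-regular graphs of girth at least $\frac23\log_{\Delta-1}n$, in which every adjacency eigenvalue except the largest has modulus at most $2\sqrt{\Delta-1}$.

By the expander mixing lemma, any two node sets of size at least $\sigma n$ are joined by at least $\frac12(\sigma^2\Delta-2\sqrt\Delta)n$ distinct edges. Choose $\Delta$ so that this number is at least $5n$.

Since $\Delta$ is even, the graph has an orientation with all out-degrees equal to $\Delta/2$. Keep two outgoing edges at each node, which ensures (i). Orient the remaining edges independently and uniformly at random. A given pair $S,S'$ is joined by at least $3n$ random edges, so it violates (ii) with probability at most $2^{-3n}$. There are at most $4^n$ pairs, so some orientation satisfies (ii). ∎
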